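# The Poisson Gaussianization Method for Sketching: Gaussian Sketches in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian sketch $GA$ of a matrix $A\in\mathbb R^{n\times d}$, where $G$ is an $m\times n$ standard Gaussian matrix, is the reference object of randomized linear algebra. Its law is explicit, but it is expensive to compute. Kapralov, Potluru and Woodruff reproduced this law up to constant total variation error in time $\tilde O(\mathrm{nnz}(A)+m^{1.5}d^3)$. Dereziński obtained time $\tilde O(\mathrm{nnz}(A)+md^2)$, but for a sketch that is only close to sub-Gaussian. We show that the Gaussian law itself can be sampled in time $\tilde O(\mathrm{nnz}(A)+md^2)$ for $m\ge d$, with polylogarithmic dependence on the accuracy. We also draw $m$ samples of the Gaussian free field on any weighted graph in time $\tilde O(|E|+m|V|)$, which is optimal up to logarithms. Our starting point is the Poisson Midpoint Method, in which Gaussian noise hides the error of a randomly subsampled drift. We modify the subsampling so that this error is hidden with exponential accuracy.

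## 1 Introduction

Sketching replaces a tall data matrix by a few random combinations of its rows. With Gaussian coefficients, the rows of the sketch are i.i.d. $\mathcal N(0,A^\intercal A)$. This gives unbiased sketched least squares, exact finite-sample inference and differential privacy guarantees [4]. Sparse sketches [7, 8, 18] are much faster and preserve norms, but they have a different law, so guarantees that depend on the law need separate proofs and can fail. We ask whether the Gaussian law can be had at the price of a fast sketch.

The natural target is $\mathrm{nnz}(A)+md^2$. This is the cost of reading the input, plus the cost of the textbook sampler when a Cholesky factor of $A^\intercal A$ is supplied for free. A constant-factor approximation of $A^\intercal A$ is cheap, but it is far too crude: $m$ samples detect a relative covariance error of Frobenius norm about $m^{-1/2}$.

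We take our approach from the Poisson Midpoint Method of Kandasamy and Nagaraj [13], a discretization of Langevin dynamics. They replace a long sum of drift terms by a few independently selected, reweighted terms. They then show that the Gaussian noise in the dynamics nearly absorbs the centered error, so that the law of the whole trajectory changes little. We treat $A^\intercal Ax$ as such a sum, indexed by rows instead of time steps.

### 1.1 Prior Work

Kapralov, Potluru and Woodruff [14] apply a CountSketch with $\tilde O(d^2\sqrt m)$ rows, followed by a Gaussian matrix. This achieves constant total variation error in time $\tilde O(\mathrm{nnz}(A)+m^{1.5}d^3)$, and it is the best input-sparsity result we know of for the Gaussian law. Dereziński [11] shows that LESS embeddings, computable in time $\tilde O(\mathrm{nnz}(A)+md^2)$, are close in total variation to a sub-Gaussian design. These results leave open whether the first guarantee is attainable in the second running time.

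For graphs, Cheng et al. [6] sample Gaussian fields in time nearly linear in the number of edges per sample. Anari, Liu and Vuong [1] sample spanning trees in time $\tilde O(|V|)$ each, after $\tilde O(|E|)$ preprocessing. Theorem 4 is the analogue for the free field.

Several of our ingredients are known:

- The analysis of centered drift errors in [13] builds on [9].
- Reducing the injected noise to offset subsampling variance appears in [9, 13, 17].
- Products over a Poisson process are standard unbiased estimators of exponentials [3]. They underlie exact minibatch chains [24] and high-accuracy sampling from stochastic gradients [5].
- Random sign changes that tilt a symmetric density go back to [2].
- Postprocessing that removes the bias of Langevin Monte Carlo on Gaussian targets appears in [16, 23].

Bounds in terms of the total variance of the gradient noise would call for about $d^2$ rows per sample here. Our bound uses the operator norm of the second moment, and needs only $\tilde O(d)$ rows.

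### 1.2 Our Contributions

**(1)** We turn samples of a bounded random vector with unknown mean $\mu$ into a sample of $\mathcal N(\mu,\mathbf I)$, with exponentially small error (Theorem 1).

**(2)** We sample $GA$ to total variation error $\delta$ in time $\tilde O(\mathrm{nnz}(A)+md^2)$ (Theorem 2). For $m=d$, the additive term drops from $d^{4.5}$ to $d^3$.

**(3)** For dense inputs we obtain time $\tilde O(nd+\sqrt m\,d^\omega+md^{\omega-1})$ (Theorem 3).

**(4)** We sample Gaussian free fields in time nearly linear in the input and output sizes (Theorem 4). We also show that the number of rows our sampler reads is optimal in its access model, up to logarithms (Proposition 2).

### 1.3 Notation

$\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. $\mathsf{TV}$ is the total variation distance, $\varphi$ is the standard normal density, and $[z]_T=\max(-T,\min(z,T))$. The letter $C$ denotes universal constants. Throughout, $0<\delta<1/2$, and $\tilde O$ hides powers of $L=\log(2nmd/\delta)$.

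We fix $\omega\in(2,3]$ such that $d\times d$ matrices can be multiplied in time $O(d^\omega)$. Running times are expected numbers of real arithmetic operations. Square roots and scalar uniform, Gaussian and Poisson variates have unit cost.

## 2 Problem Setup

Let $A$ have nonzero rows $a_1^\intercal,\dots,a_n^\intercal$, each with at most $s$ nonzero entries. We assume that $A$ has rank $d$. We want $m$ vectors whose joint law is within $\delta$ of one of the following targets.

**Gaussian sketches.** The target is $\mathcal N(0,A^\intercal A)^{\otimes m}$, the law of the rows of $GA$.

**Gaussian fields.** The target is $\mathcal N(0,(A^\intercal A)^{-1})^{\otimes m}$. Suppose $A$ is the weighted incidence matrix of a connected graph, with the column of a vertex $o$ removed. The target is then $m$ copies of the Gaussian free field pinned at $o$.

### 2.1 Technical Notes

**Preconditioning.** In time $\tilde O(\mathrm{nnz}(A)+d^\omega)$ one can compute a matrix $F$, its inverse and numbers $t_i$ such that, with probability at least $1-\delta/4$,
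$$
\tfrac12\mathbf I\preceq S:=F^{-1}A^\intercal AF^{-\intercal}\preceq2\mathbf I,
\qquad
\|F^{-1}a_i\|^2\le t_i\le3\|F^{-1}a_i\|^2 .\tag{1}
$$
Here $F$ is a Cholesky factor of the Gram matrix of a sparse subspace embedding of $A$ [8, 18]. The $t_i$ come from a Johnson–Lindenstrauss projection with $O(L)$ rows [12].

Set $D=\sum_it_i$. Under (1) we have $D\le6d$, and the algorithm aborts if this fails. Choose $i$ with probability $t_i/D$ and put $w=\sqrt{D/t_i}\,F^{-1}a_i$. Then
$$
\|w\|^2\le D,\qquad \mathbb E\,ww^\intercal=S,\qquad \tfrac12\mathbf I\preceq S\preceq2\mathbf I .\tag{2}
$$

**Hiding the subsampling error.** Adding a centered perturbation of size $\epsilon$ to a Gaussian costs $O(\epsilon^4)$ in KL divergence, whereas a shift costs order $\epsilon^2$. This is the source of the speed-up in [13]. We need more than a polynomial gain, because errors add up over all $m$ samples.

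Let $v_j$ be i.i.d. with mean $\mu$, and let $N\sim\mathsf{Poisson}(\lambda)$ be independent of them. Then
$$
\mathbb E\prod_{j\le N}\Big(1+\frac{\mathrm i\langle v_j,\theta\rangle}{\lambda}\Big)=e^{\mathrm i\langle\mu,\theta\rangle}.\tag{3}
$$
So Poisson subsampling would be exact if each selected term multiplied the characteristic function by $1+\mathrm i\langle v_j,\theta\rangle/\lambda$. No independent summand has this effect. However, we can remove some Gaussian noise in the direction $v_j$ and put it back with a linearly tilted density. This has the required effect, and the tilted density is negative only far out in its tail.

### 2.2 The Poisson Gaussianization Method

Let $P_J$ be the degree $J$ Taylor polynomial of $\sqrt{1-t}$ at $0$. Given sample access to a random vector $v\in\mathbb R^k$ and parameters $\lambda,h,J$, the routine $\mathsf{PG}(v)$ proceeds as follows.

**Step 1:** Draw $N\sim\mathsf{Poisson}(\lambda)$ and independent copies $v_1,\dots,v_N$ of $v$. Set $u_j=(h/\lambda)v_j$.

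**Step 2:** Draw independent scalars $y_j$ with density $p(y)=(1+[y/h]_1)\varphi(y)$. To draw one, take $z\sim\mathcal N(0,1)$ and return $z$ with probability $(1+[z/h]_1)/2$, and $-z$ otherwise.

**Step 3:** Draw $g\sim\mathcal N(0,\mathbf I_k)$. With $R=\sum_{j\le N}u_ju_j^\intercal$, return
$$
Y=\sum_{j\le N}y_ju_j+P_J(R)g .
$$
The matrix $R$ is never formed. It is applied to a vector $J$ times.

**The Sampler and Its Cost.** Take $a=1/4$ to target $\mathcal N(0,S)$, and $a=0$ to target $\mathcal N(0,S^{-1})$. Let $M=S-a\mathbf I$. The *ideal chain* starts at $x_0=0$ and uses independent $W_k\sim\mathcal N(0,\mathbf I_d)$:
$$
\begin{aligned}
x_{k+1}&=x_k-\tfrac12Mx_k+W_k\qquad(0\le k<K),\\
x_{K+1}&=x_K-\tfrac14Mx_K+\tfrac12W_K,\\
x_{K+2}&=Mx_{K+1}+\tfrac12W_{K+1}.
\end{aligned}\tag{4}
$$
Its output is $x_{K+1}$ if $a=0$, and $x_{K+2}$ if $a=1/4$. The first line is Langevin Monte Carlo with step size $1/2$.

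Every update in (4) has the form
$$
x\mapsto bx+\sigma\,(cSx+W),\qquad |c|\le2,\tag{5}
$$
with known scalars $b,\sigma,c$. Our sampler replaces $cSx+W$ by $\mathsf{PG}(v)$, where $v=c\,w\,[\langle w,x\rangle]_T$. Appendix B specifies the parameters.

**Proposition 1.** *Let $w$ be any random vector satisfying (2), and let $\ell=C\log(4D/\delta)$ with $C$ large enough. The output of the sampler is within $\delta$ of its target in total variation. It makes $O(\ell)$ calls to $\mathsf{PG}$, each with $\lambda=O(D\ell^2)$ and $J=O(\ell)$.*

## 3 Main Results

Our first theorem applies to any bounded random vector. It is proved in Appendix A.

**Theorem 1.** *Suppose $\|v\|\le B$ and $\|\mathbb E\,vv^\intercal\|\le\nu$. Let $h\ge1$, $J\ge2$ and $\lambda\ge\max(8h^2\nu,2hB)$. Then $Y=\mathsf{PG}(v)$ satisfies*
$$
\mathsf{TV}\big(\mathsf{Law}(Y),\mathcal N(\mathbb Ev,\mathbf I_k)\big)
\le\frac{\exp(\lambda e^{-h^2/2})-1}{2}+k\exp\Big(-\frac{\lambda^2}{4h^2B^2}\Big)+\sqrt k\,2^{-J}.
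$$
*In particular, suppose $\ell\ge1$ and $\max(k,1+\nu+B)\le e^\ell$. Then the error is at most $e^{-\ell}$ for*
$$
h^2=16\ell,\qquad\lambda=128(1+\nu+B)\ell,\qquad J=\lceil5\ell\rceil.\tag{6}
$$

The next three theorems apply it to the targets of Section 2. Their proofs are in Appendices C and D.

**Theorem 2 (Input-sparsity time).** *Either target can be sampled to total variation error $\delta$ in time*
$$
\tilde O\big(\mathrm{nnz}(A)+d^\omega+md^{\omega-1}+mds\big).
$$
*For $m\ge d$ this is $\tilde O(\mathrm{nnz}(A)+md^2)$, even with classical matrix multiplication. After preprocessing, the algorithm reads $\tilde O(md)$ rows in expectation.*

**Theorem 3 (Dense matrices).** *For $m\ge d$, either target can be sampled to total variation error $\delta$ in time*
$$
\tilde O\big(nd+\sqrt m\,d^\omega+md^{\omega-1}\big).
$$

**Theorem 4 (Gaussian free field).** *On a connected graph $(V,E)$ with positive weights, $m$ independent copies of the pinned Gaussian free field can be sampled to joint total variation error $\delta$ in time $\tilde O(|E|+m|V|)$.*

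**Table 1:** Sampling an $m\times d$ sketch, for $m\ge d$. Logarithmic factors are omitted. The fourth row applies the second method to the CountSketch of [14]. For sparse $A$, constant error and $m>d^{2\omega-2}$, that row can remain the smallest.

| Method | Output law | Time |
|---|---|---|
| Direct product | Gaussian | $m\cdot\mathrm{nnz}(A)$ |
| Gram matrix and Cholesky | Gaussian | $(n+m)d^{\omega-1}$ |
| [14] | Gaussian, constant error | $\mathrm{nnz}(A)+m^{1.5}d^3$ |
| [14] with fast multiplication | Gaussian, constant error | $\mathrm{nnz}(A)+\sqrt m\,d^{\omega+1}+md^{\omega-1}$ |
| [11] | Close to sub-Gaussian | $\mathrm{nnz}(A)+md^2$ |
| **Theorem 2** | Gaussian, error $\delta$ | $\mathrm{nnz}(A)+md^2$ |
| **Theorem 3** | Gaussian, error $\delta$ | $nd+\sqrt m\,d^\omega+md^{\omega-1}$ |

**Transfer of guarantees.** Every event concerning $GA$ has the same probability under our output, up to $\delta$. For example, suppose releasing $GA$ is $(\epsilon,\delta_0)$-differentially private on a class of inputs, as in [4]. Then releasing our output is $(\epsilon,\delta_0+(1+e^\epsilon)\delta)$-differentially private on that class. This application needs $\delta$ to be very small.

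**Optimality.** The sampler of Theorem 2 sees $A$ only through the data in (1) and through row queries. In this model its row count is optimal up to logarithms, as we prove in Appendix E.

**Proposition 2.** *Let $r=\lfloor m/28800\rfloor\ge1$ and $n=rd$. There is a family of $n\times d$ matrices that all satisfy (1) with the same $F$ and $t_i$, and that has the following property. Any algorithm reading at most $n/2$ rows has total variation error greater than $1/50$ from $\mathcal N(0,A^\intercal A)^{\otimes m}$ on some member.*

## 4 Proof Sketch

**Sketch for Theorem 1.** Replace $p$ by the signed density $(1+y/h)\varphi(y)$. Identity (3) then suggests that the output is exactly Gaussian. The difficulty is the event that $\mathbf I-R$ is not positive semidefinite. On this event the corresponding signed measure can have enormous mass, so the event cannot simply be discarded. We instead reveal the samples at Poisson times and stop before the noise runs out. The product in (3) gives a martingale, so stopping preserves exactness.

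**Sketch for Theorems 2 and 4.** Theorem 1 multiplies by $S$ only at the price of adding Gaussian noise. The chain (4) is arranged so that this noise forms part of the target covariance. Its iterates are Gaussian, so $\langle w,x\rangle$ has size about $\sqrt d$, although its worst-case size is $d$. After clipping, both $B$ and $\nu$ are $\tilde O(d)$.

**Sketch for Theorem 3.** We apply Theorem 1 in $\mathbb R^{d\times d}$ to obtain $S$ plus independent Gaussian errors of size about $m^{-1/2}$. One such matrix advances all $m$ chains by a step. Two randomized Hadamard transforms flatten the fourth moments of the rows, after which $\tilde O(d\sqrt m+m)$ rows suffice.

## 5 Conclusion

A Gaussian sketch can be sampled to high accuracy in the time previously needed for a sub-Gaussian one, up to logarithms. The results assume exact arithmetic, and we have neither optimized the constants nor run experiments. We do not obtain time $\tilde O(\mathrm{nnz}(A)+d^\omega+md^{\omega-1})$ for every input. Our theorems give it when $s\le d^{\omega-2}$, when $\mathrm{nnz}(A)\ge mds$, and when $A$ is dense and $m\ge d^2$. The other cases remain open.

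## A Proof of Theorem 1

We use two consequences of Pinsker's inequality in $\mathbb R^k$. First,
$$
\mathsf{TV}(\mathcal N(\mu,\mathbf I),\mathcal N(\mu',\mathbf I))\le\tfrac12\|\mu-\mu'\|.\tag{7}
$$
Second, if $(1-\rho)\Sigma\preceq\Sigma'\preceq(1+\rho)\Sigma$ with $\Sigma\succ0$ and $\rho\le1/2$, then
$$
\mathsf{TV}(\mathcal N(\mu,\Sigma'),\mathcal N(\mu,\Sigma))\le\tfrac12\rho\sqrt k.\tag{8}
$$
The second bound uses $z-\log(1+z)\le z^2$ for $z\ge-1/2$.

### A.1 An Exact Signed Representation

Write $\mu=\mathbb Ev$. Realize the $v_j$ as marks of a rate $\lambda$ Poisson process on $[0,1]$. Let $N_t$ count the arrivals up to time $t$, and define
$$
R_t=\sum_{j\le N_t}u_ju_j^\intercal,\qquad
\tau=\inf\{t:\|R_t\|>1/2\}\wedge1 .
$$
Since $\|u_j\|^2\le h^2B^2/\lambda^2\le1/4$, we have $R_\tau\preceq\frac34\mathbf I$. For the analysis only, set
$$
Y^*=(1-\tau)\mu+\sum_{j\le N_\tau}y_ju_j+(\mathbf I-R_\tau)^{1/2}g.\tag{9}
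$$

Let $q(y)=(1+y/h)\varphi(y)$. For $z\sim\mathcal N(0,1)$,
$$
\eta:=\|p-q\|_{L^1}=\mathbb E(|z|/h-1)_+\le2\varphi(h)/h\le e^{-h^2/2}.
$$
Given the marked process, push the signed measure $q^{\otimes N_\tau}\otimes\mathcal N(0,\mathbf I)$ forward through the map $(y,g)\mapsto Y^*$ in (9). The result has total variation norm at most $(1+\eta)^N$, which is integrable. Its expectation $\mathsf Q$ is therefore a finite signed measure.

**Lemma 1.** $\mathsf Q=\mathcal N(\mu,\mathbf I)$.

*Proof.* Fix $\theta\in\mathbb R^k$ and let
$$
\mathcal M_t=e^{\mathrm i(1-t)\langle\mu,\theta\rangle}\prod_{j\le N_t}\Big(1+\frac{\mathrm i\langle v_j,\theta\rangle}{\lambda}\Big).
$$
The product over the arrivals in $(t,t']$ is independent of the past and has mean $e^{\mathrm i(t'-t)\langle\mu,\theta\rangle}$. Hence $\mathcal M$ is a martingale. It is dominated by the integrable variable $(1+B\|\theta\|/\lambda)^N$, so optional stopping gives $\mathbb E\mathcal M_\tau=e^{\mathrm i\langle\mu,\theta\rangle}$.

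We have $\int e^{\mathrm ity}q(y)\,dy=(1+\mathrm it/h)e^{-t^2/2}$. Apply this with $t=\langle u_j,\theta\rangle$ and recall that $u_j/h=v_j/\lambda$. The Fourier transform of $\mathsf Q$ is then
$$
\mathbb E\Big[\mathcal M_\tau\,e^{-\theta^\intercal R_\tau\theta/2}\,e^{-\theta^\intercal(\mathbf I-R_\tau)\theta/2}\Big]
=e^{\mathrm i\langle\mu,\theta\rangle-\|\theta\|^2/2}.
$$
A finite signed measure is determined by its Fourier transform. ∎

Expanding $(p+(q-p))^{\otimes j}$ shows that $\|q^{\otimes j}-p^{\otimes j}\|_{L^1}\le(1+\eta)^j-1$. Since $N_\tau\le N$, Lemma 1 gives
$$
\mathsf{TV}(\mathsf{Law}(Y^*),\mathcal N(\mu,\mathbf I))
\le\tfrac12\mathbb E[(1+\eta)^N-1]=\tfrac12(e^{\lambda\eta}-1).\tag{10}
$$

### A.2 Controlling the Covariance Correction

**Lemma 2.** $\mathbb P(\|R\|>1/2)\le k\exp(-\lambda^2/(4h^2B^2))$.

*Proof.* Let $u=(h/\lambda)v$ and $\beta=h^2B^2/\lambda^2$. By convexity, $e^{uu^\intercal/\beta}\preceq\mathbf I+(e-1)uu^\intercal/\beta$. Repeated use of the Golden–Thompson inequality gives
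$$
\mathbb E[\operatorname{Tr}e^{R/\beta}\mid N]\le k\Big(1+\frac{(e-1)h^2\nu}{\lambda^2\beta}\Big)^N .
$$
Averaging over $N$ and using $h^2\nu/\lambda\le1/8$, we get
$$
\mathbb E\operatorname{Tr}e^{R/\beta}\le ke^{(e-1)/(8\beta)}\le ke^{1/(4\beta)}.
$$
If $\|R\|>1/2$, the trace exceeds $e^{1/(2\beta)}$. Markov's inequality finishes the proof. ∎

### A.3 Finishing the Proof

The nonconstant Taylor coefficients of $\sqrt{1-t}$ lie in $[-1/2,0]$. For $0\le t\le1/2$ it follows that $P_J(t)\le1$ and $0\le P_J(t)-\sqrt{1-t}\le2^{-J-1}$. Hence
$$
1-t\le P_J(t)^2\le(1+2^{1-J})(1-t).\tag{11}
$$

Condition on the marked process and on the $y_j$. If $\|R\|\le1/2$, then $\tau=1$. In that case $Y$ and $Y^*$ are Gaussian with the same mean, and with covariances $P_J(R)^2$ and $\mathbf I-R$. By (8) and (11), these conditional laws are within $\sqrt k\,2^{-J}$. Together with (10) and Lemma 2, this proves the first claim.

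The choices (6) satisfy the hypotheses of the theorem. They give $\lambda e^{-h^2/2}\le128\ell e^{-7\ell}\le0.32e^{-\ell}$. The three error terms are then at most $0.32e^{-\ell}$, $e^{-255\ell}$ and $0.15e^{-\ell}$, and their sum is at most $e^{-\ell}$. ∎

## B Proof of Proposition 1

Take $K=\lceil8\ell\rceil$ and $T=\sqrt{40D\ell}$. Condition (2) implies $d\le2D$.

### B.1 The Ideal Chain

**Lemma 3.** *Every iterate of (4) up to the output is a centered Gaussian with covariance at most $5\mathbf I$. The output is within $\sqrt d\,e^{-2\ell}$ of its target.*

*Proof.* We have $\frac14\mathbf I\preceq M\preceq2\mathbf I$, so $Q=\mathbf I-M/2$ has spectrum in $[0,7/8]$. For $k\le K$,
$$
\operatorname{Cov}(x_k)=(\mathbf I-Q^{2k})(\mathbf I-Q^2)^{-1}\preceq\tfrac{64}{15}\mathbf I .
$$
Since $\mathbf I-Q^2=M(\mathbf I-M/4)$,
$$
\operatorname{Cov}(x_{K+1})=(\mathbf I-Q^{2K})\big(M^{-1}-\tfrac14\mathbf I\big)+\tfrac14\mathbf I .
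$$
Let $\rho=(7/8)^{2K}\le e^{-2\ell}$. The last matrix lies between $(1-\rho)M^{-1}$ and $M^{-1}\preceq4\mathbf I$.

If $a=0$, then $M^{-1}=S^{-1}$. If $a=1/4$, then $\operatorname{Cov}(x_{K+2})=M\operatorname{Cov}(x_{K+1})M+\frac14\mathbf I$ lies between $(1-\rho)S$ and $S$. In both cases (8) applies. ∎

### B.2 Bounding the Error Along the Trajectory

Consider two Markov chains with the same initial state and kernels $\mathsf P_k$ and $\tilde{\mathsf P}_k$. Couple their transitions maximally until the first disagreement. This bounds the distance between their trajectories by
$$
\sum_k\mathbb E\,\mathsf{TV}\big(\mathsf P_k(x_k,\cdot),\tilde{\mathsf P}_k(x_k,\cdot)\big),\tag{12}
$$
where $(x_k)$ is the first chain. We always take the first chain to be the ideal one.

For every $x$, the vector $v=c\,w[\langle w,x\rangle]_T$ satisfies the bounds of Theorem 1 with
$$
B=2T\sqrt D=O(D\sqrt\ell),\qquad\nu=8T^2=O(D\ell).
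$$
If the constant in $\ell$ is large enough, then $\max(d,1+\nu+B)\le e^\ell$. The choice (6) gives $\lambda=O(D\ell^2)$, and $\mathsf{PG}(v)$ is within $e^{-\ell}$ of $\mathcal N(\mathbb Ev,\mathbf I)$.

It remains to bound the clipping bias $\Delta(x)=\mathbb E_wv-cSx$. Testing against unit vectors and using Cauchy–Schwarz,
$$
\|\Delta(x)\|^2\le c^2\|S\|\,\mathbb E_w(|\langle w,x\rangle|-T)_+^2 .
$$
For fixed $w$, Lemma 3 shows that $\langle w,x_k\rangle$ is a centered Gaussian with variance at most $5D$. For $z\sim\mathcal N(0,1)$ and $t\ge0$,
$$
\mathbb E(|z|-t)_+^2=2\int_0^\infty u^2\varphi(u+t)\,du\le e^{-t^2/2}.
$$
Therefore $\mathbb E\|\Delta(x_k)\|^2\le40De^{-4\ell}$.

By (7), (12) and Lemma 3, the total error is at most
$$
(K+2)\big(e^{-\ell}+\sqrt{10D}\,e^{-2\ell}\big)+\sqrt d\,e^{-2\ell}\le\delta.\qquad∎
$$

## C Sparse Matrices and Graphs

### C.1 Proof of Theorem 2

Condition on (1). Run $m$ independent copies of the sampler, each with error $\delta/(2m)$. Multiply the outputs by $F$ for the sketch, or by $F^{-\intercal}$ for the field. Since $FSF^\intercal=A^\intercal A$, the joint error, including preprocessing failure, is at most $\delta$.

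An alias table, built in time $O(n)$, lets us draw row indices in constant time. We store each draw $w_j$ as a row index and a scalar. A call to $\mathsf{PG}$ needs $O(J)$ operations of two kinds:

- To compute all $\langle w_j,z\rangle$, compute $F^{-\intercal}z$ once and take sparse inner products.
- To compute $\sum_j\gamma_jw_j$, add the scaled sparse rows and apply $F^{-1}$ once.

Apart from the products with $F^{-1}$ or $F^{-\intercal}$, each operation costs $O(\lambda s+d)=\tilde O(ds)$ in expectation.

Run the $m$ copies in lockstep. The products then form $\tilde O(1)$ multiplications of a $d\times d$ matrix by a $d\times m$ matrix, each costing $O(d^\omega+md^{\omega-1})$. Adding the preprocessing gives the stated time. The row count follows from Proposition 1. ∎

### C.2 Proof of Theorem 4

We use two results, each of which can be run with failure probability $\delta/10$.

- In time $\tilde O(|E|)$ one can find a weighted graph with $\tilde O(|V|)$ edges whose Laplacian is a $(1\pm\frac1{10})$ spectral approximation of the given one [20].
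- For a connected graph with $e$ edges, one can find in time $\tilde O(e)$ a vertex ordering and a lower triangular matrix $\mathcal L$ with $\tilde O(e)$ nonzero entries, such that $\mathcal L\mathcal L^\intercal$ is a $(1\pm\frac1{10})$ spectral approximation of its Laplacian [15].

Apply them in this order, and let $o'$ be the last vertex of the ordering. Let $F$ be $\mathcal L$ without its last row and column. Let $A$ be the weighted incidence matrix of the *original* graph without the column of $o'$.

Since $\mathcal L$ is triangular, $FF^\intercal$ is the corresponding principal submatrix of $\mathcal L\mathcal L^\intercal$. Principal submatrices preserve the semidefinite order, so $F$ is invertible and the first part of (1) holds.

Products with $F^{-1}$ and $F^{-\intercal}$ now cost $\tilde O(|V|)$ by substitution. The Johnson–Lindenstrauss step therefore computes all $t_i$ in time $\tilde O(|E|)$. As $s=2$, the implementation in Appendix C.1 costs $\tilde O(|V|)$ per sample.

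The resulting fields are pinned at $o'$. Subtracting the value at any desired vertex $o$ gives the field pinned at $o$. ∎

## D Proof of Theorem 3

If $n\le d\sqrt m+m$, forming and factoring $A^\intercal A$ already meets the time bound. Assume otherwise, and pad $A$ with zero rows so that $n$ is a power of two. Compute $F$ and condition on the first part of (1).

### D.1 Flattening the Fourth Moments

Let $H$ be the orthogonal Walsh–Hadamard matrix, and let $E_1,E_2$ be independent diagonal matrices of random signs. Compute $HE_2HE_1A$ in time $O(nd\log n)$.

In this appendix, $w$ is a uniformly chosen row of this matrix, written as a column and multiplied by $\sqrt nF^{-1}$. By orthogonality, $\mathbb E_www^\intercal=S$.

**Lemma 4.** *With probability at least $1-\delta/10$ over $E_1,E_2$, we have $\|w\|^2\le D:=C(d+L)$ for every row. Moreover, for all $\Theta\in\mathbb R^{d\times d}$,*
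$$
\mathbb E_w\langle\Theta,ww^\intercal-S\rangle^2\le\nu_0\|\Theta\|_F^2,\qquad\nu_0=CL^2(1+dD/n).
$$

*Proof.* We use three standard inequalities. Here $\varepsilon_i,\varepsilon_i'$ are independent random signs.

(i) If $U\in\mathbb R^{n\times d}$ has orthonormal columns, then with probability at least $1-\gamma$ every row of $HE_1U$ has norm at most $\sqrt{d/n}+\sqrt{8\log(n/\gamma)/n}$ [21].

(ii) For fixed $k_1\times k_2$ matrices $B_i$, let $\sigma^2=\max(\|\sum B_iB_i^\intercal\|,\|\sum B_i^\intercal B_i\|)$. Then $\mathbb P(\|\sum\varepsilon_iB_i\|\ge t)\le(k_1+k_2)e^{-t^2/(2\sigma^2)}$ [22].

(iii) For fixed matrices $B_{ij}$, we have $\mathbb P(\|\sum_{i\ne j}\varepsilon_i\varepsilon_jB_{ij}\|\ge t)\le C\,\mathbb P(C\|\sum_{i\ne j}\varepsilon_i\varepsilon_j'B_{ij}\|\ge t)$ [10].

Each use below has failure probability a sufficiently small constant multiple of $\delta$.

Let $z_i^\intercal$ be the rows of $HE_1AF^{-\intercal}$. Then $\sum_i z_iz_i^\intercal=S\preceq2\mathbf I$ and $\sum_i\|z_i\|^2\le2d$. Applying (i) to each of the two transforms gives $\|z_i\|^2\le D/n$ and $\|w\|^2\le D$. Fix $E_1$ such that the first of these bounds holds.

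Index the rows by $\mathbb F_2^{\log_2n}$, with characters $\chi_r$. Let $\varepsilon_i$ be the signs in $E_2$. Then $w=\sum_i\chi_r(i)\varepsilon_iz_i$ with $r$ uniform, and
$$
ww^\intercal-S=\sum_{t\ne0}\chi_r(t)\sum_{i+j=t}\varepsilon_i\varepsilon_jz_iz_j^\intercal .
$$
By orthogonality of characters, it suffices to show that $\|\mathbf M\|^2\le\nu_0$, where
$$
\mathbf M=\sum_{i\ne j}\varepsilon_i\varepsilon_j\,e_{i+j}(z_i\otimes z_j)^\intercal .
$$
By (iii), we may instead bound $\sum_j\varepsilon_j'B_j$, where
$$
B_j=U_j\otimes z_j^\intercal,\qquad U_j=\sum_{i\ne j}\varepsilon_ie_{i+j}z_i^\intercal .
$$

Since $U_j^\intercal U_j=\sum_{i\ne j}z_iz_i^\intercal\preceq2\mathbf I$, we have $\sum_jB_j^\intercal B_j\preceq4\mathbf I$.

For the other variance, write
$$
\sum_jB_jB_j^\intercal=\sum_j\|z_j\|^2U_jU_j^\intercal=\Big(\sum_i\varepsilon_iV_i\Big)\Big(\sum_i\varepsilon_iV_i\Big)^\intercal,
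\qquad
V_i=\sum_{j\ne i}\|z_j\|\,e_{i+j}(e_j\otimes z_i)^\intercal .
$$
Direct multiplication gives
$$
V_iV_i^\intercal\preceq\frac Dn\|z_i\|^2\,\mathbf I,\qquad
V_i^\intercal V_i\preceq\frac Dn\,\mathbf I\otimes z_iz_i^\intercal .
$$
Thus (ii), applied to $\varepsilon$, yields $\|\sum_jB_jB_j^\intercal\|\le CL\,dD/n$. Applying (ii) to $\varepsilon'$, conditionally on $\varepsilon$, yields
$$
\Big\|\sum_j\varepsilon_j'B_j\Big\|^2\le CL(1+LdD/n).\qquad∎
$$

Since $n>d\sqrt m$, we have $\nu_0=\tilde O(1+d/\sqrt m)$.

### D.2 A Gram Matrix with Gaussian Errors

Let $\hat S$ be the average of $N_0=\lceil d\sqrt m\rceil$ independent copies of $ww^\intercal$. Each copy has Frobenius norm at most $D$. Hoeffding's inequality in Hilbert space [19] gives, with probability at least $1-\delta/10$,
$$
\|\hat S-S\|_F^2\le CD^2L/N_0=\tilde O(d/\sqrt m).
$$
Condition on this event and on the event of Lemma 4.

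Put $\ell=CL$ and $m'=120(d+m+2\ell)$. Apply Theorem 1 in $\mathbb R^{d\times d}$ to $v=\sqrt{m'}(ww^\intercal-\hat S)$. We may take
$$
B=2D\sqrt{m'},\qquad\nu=m'(\nu_0+CD^2L/N_0).
$$
Both are $\tilde O(m+d\sqrt m)$, and hence so is $\lambda$. The matrix $\tilde S=\hat S+\mathsf{PG}(v)/\sqrt{m'}$ is within $e^{-\ell}$, in total variation, of $S+Z/\sqrt{m'}$, where $Z$ has i.i.d. standard Gaussian entries.

Three operations are needed: applying $F^{-1}$ to the $N$ sampled rows, computing all $w_j^\intercal\Theta w_j$, and computing $\sum_j\gamma_jw_jw_j^\intercal$. Each costs $O((1+N/d)d^\omega)$. So one copy of $\tilde S$ costs $\tilde O(\sqrt m\,d^\omega+md^{\omega-1})$.

### D.3 Finishing the Proof

Store the $m$ chains as the columns of $X\in\mathbb R^{d\times m}$. By (5), a step requires $cSX+W$, with $W$ a standard Gaussian matrix. Draw a fresh $\tilde S$ and an independent standard Gaussian $W'\in\mathbb R^{d\times m}$, and use
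$$
c\tilde SX+W'P_J(\Gamma),\qquad\Gamma=c^2X^\intercal X/m'.
$$
We apply $\Gamma$ as a product with $X^\intercal$ followed by a product with $X$. This costs $O(md^{\omega-1})$.

Suppose $\|X\|^2\le m'/8$, so that $\|\Gamma\|\le1/2$. Replace $\tilde S$ by $S+Z/\sqrt{m'}$. The expression becomes $cSX$ plus a matrix with i.i.d. centered Gaussian rows of covariance $\Gamma+P_J(\Gamma)^2$. By (8) and (11), the step therefore has error at most $e^{-\ell}+\sqrt{dm}\,2^{-J}$.

In the ideal chain, the columns of $X$ are i.i.d. Gaussian with covariance at most $5\mathbf I$. The standard bound on the norm of a Gaussian matrix gives, with probability at least $1-e^{-\ell}$,
$$
\|X\|^2\le5(\sqrt d+\sqrt m+\sqrt{2\ell})^2\le m'/8 .
$$
Take $K=\lceil8\ell\rceil$. By (12) and Lemma 3, the total conditional error is at most
$$
(K+2)\big(2e^{-\ell}+\sqrt{dm}\,2^{-J}\big)+m\sqrt d\,e^{-2\ell}\le\delta/2 .
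$$
The events on which we conditioned fail with total probability less than $\delta/2$. Multiplying the output by $F$ or $F^{-\intercal}$ completes the proof. ∎

## E Proof of Proposition 2

For signs $\varepsilon_{jl}$ with $j\le d$ and $l\le r$, take the rows
$$
a_{jl}=\sqrt{(1+\varepsilon_{jl}/2)/r}\;e_j .
$$
Then (1) holds with $F=\mathbf I$ and all scores equal to $3/(2r)$. The matrix $A^\intercal A$ is diagonal, with entries $1+T_j/(2r)$, where $T_j=\sum_l\varepsilon_{jl}$.

Given vectors $Y_1,\dots,Y_m$, set
$$
\hat T_j=2r\Big(\frac1m\sum_{i\le m}Y_{ij}^2-1\Big).
$$
Let $f\in[0,1]$ be the fraction of indices $j$ with $|\hat T_j-T_j|\ge\sqrt r/4$.

Under the target law, $\hat T_j$ has mean $T_j$ and variance at most $18r^2/m$. Chebyshev's inequality gives $\mathbb Ef\le288r/m\le1/100$.

Now draw the signs uniformly and run an algorithm that reads at most $n/2$ rows. Condition on its randomness and on everything it has read. The unread signs are still independent and uniform. For at least $d/3$ indices $j$, the number $k$ of unread signs $\varepsilon_{jl}$ is at least $r/4$.

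For such a $j$, let $U$ be the sum of the unread signs. Then $U$ is symmetric, $\mathbb EU^2=k$ and $\mathbb EU^4\le3k^2$. By the Paley–Zygmund inequality, for every real $z$,
$$
\mathbb P(|U-z|\ge\sqrt k/2)\ge\tfrac12\mathbb P(U^2\ge k/4)\ge\tfrac3{32}.
$$
Hence $\mathbb Ef\ge1/32$ for the output of the algorithm. For some choice of signs, its total variation error is therefore at least $1/32-1/100>1/50$. ∎
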